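# Limits of Online Portfolio Selection Strategies Based on the Stocks' Cumulative Gains

Claude

*Autonomous unpublished manuscript*

**Abstract** The strategy *WAAS* of Zhang and Yang chooses its portfolio from the date and the relative cumulative gains of $N$ stocks. In their experiments it often comes close to the *best constant rebalanced portfolio* (BCRP). We study the smallest worst-case regret per day against BCRP, over long horizons, of any strategy that uses only this information, randomized or not. Suppose that each day's price relatives differ by a factor of at most $e^h$. We prove that this regret is within an absolute constant factor of $\min\{\kappa(h),\ln N\}$, where $\kappa(h)$ is the logarithm of Specht's ratio. The factor tends to 1 if $N\to\infty$ or $h\to\infty$. As $h\to0$, the regret is asymptotic to $h^2/8$ for $N\ge3$, which WAAS attains, and to $h^2/16$ for $N=2$, which a modification of WAAS attains. These two constants are unchanged if the strategy also sees the prices of the last $o(h^{-2})$ days. In contrast, if the investor may read her own exact cumulative gain, a randomized Borel rule has regret at most $\frac{N-1}{2}\ln T+O(1)$ over $T$ days, almost surely on each fixed sequence of positive price relatives.

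**Keywords** Online portfolio selection · Expert advice · Weak aggregating algorithm · Lower bound · Excess growth rate

## 1 Introduction

Cover (1991) showed that an investor can match the growth rate of BCRP without a statistical model of the market. His *universal portfolio* (UP) keeps track of the wealth of every *constant rebalanced portfolio* (CRP). Later strategies keep less. The *exponentiated gradient* (EG) update of Helmbold et al. (1998) stores one vector, and optimal-order regret has recently been obtained with memory independent of the horizon (arXiv:2612.38058). All of them maintain some record of the path that prices have taken.

Zhang and Yang (2016) applied the *weak aggregating algorithm* of Kalnishkan and Vyugin (2008) to experts who each hold one stock. Their strategy WAAS needs no such record, since its weight on a stock on day $t$ is proportional to that stock's wealth raised to the power $1/\sqrt t$. They proved that WAAS competes with the best stock, but their tables suggest more. It beats UP on all eleven data sets, and it is within one percent of BCRP on four of the seven pairs of stocks. This raises the question of how closely any rule based on the date and the current relative prices can be guaranteed to follow BCRP. We call such rules *price-only*.

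In this paper, we show that no price-only strategy is universal, and we measure the unavoidable loss. For small daily moves drawn from a symmetric compact set that is the closure of its interior, the optimal regret per day is asymptotically a Chebyshev radius of excess growth rates (Theorem 2). In the market of Zhang and Yang with small moves, it follows that the regret of WAAS can be halved for two stocks and cannot be reduced to leading order for three or more. We then determine the optimal regret per day in their market up to an absolute factor for all parameters, and asymptotically in every limiting regime (Theorem 3). Finally, their protocol maintains one number that WAAS never uses, the investor's own cumulative gain. With randomization and exact arithmetic, this number is enough to imitate UP on any fixed sequence (Theorem 4).

Section 2 fixes the notation and reviews related work. Section 3 introduces the radius. In Sect. 4, we present the strategy WAAE and prove its optimality for small moves. Section 5 treats moves of arbitrary size, and Sect. 6 treats strategies that read their own gain. Section 7 evaluates the bounds numerically, and Sect. 8 concludes.

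## 2 Notation and Literature Review

There are $N\ge2$ stocks, with price relatives $\mathbf x_t\in(0,\infty)^N$ on day $t$. Let $\mathbf B$ be the simplex of portfolios, $\mathbf e^1,\dots,\mathbf e^N$ its vertices and $\mathbf u$ its center. The CRP $\mathbf c$ has wealth $S_T(\mathbf c)=\prod_{t\le T}\mathbf c\cdot\mathbf x_t$. The cumulative gain of stock $i$, the cumulative gain of the investor and the regret are

$$G_T^i=\ln S_T(\mathbf e^i),\qquad G_T=\sum_{t=1}^T\ln(\mathbf b_t\cdot\mathbf x_t),\qquad R_T=\max_{\mathbf c\in\mathbf B}\ln S_T(\mathbf c)-G_T .$$

Put $\mathbf r_t=(\ln x_t^i)_i$, $\mathbf L_t=\mathbf r_1+\dots+\mathbf r_t$ and $g(\mathbf b,\mathbf r)=\ln\sum_i b^ie^{r^i}$. Rescaling $\mathbf x_t$ does not affect the regret, so we regard $\mathbf r_t$ and $\mathbf L_t$ as elements of $\mathbb R^N/\mathbb R\mathbf 1$. Thus $\mathbf L_t$ records the differences $G_t^i-G_t^j$. Unless stated otherwise, we use the representative whose last coordinate is zero. The norm is

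$$\|\mathbf r\|=\max_i r^i-\min_i r^i .$$

The assumption $a\le x_t^i\le 1$ of Zhang and Yang becomes $\|\mathbf r_t\|\le h$ with $h=\ln(1/a)$.

A strategy has *look-back* $k$ if

$$\mathbf b_{t+1}=f_t(\mathbf L_{t-k},\dots,\mathbf L_t),\tag{1}$$

where $\mathbf L_s=\mathbf 0$ for $s\le0$. It is *price-only* if $k=0$. The functions $f_t$ are arbitrary. They may depend on the horizon, and they may be drawn at random before trading starts. Price-only strategies include WAAS with any preset schedule of learning rates, all CRPs and all buy-and-hold strategies.

For a set $\mathcal R$ of daily moves, define

$$V_T^k(\mathcal R)=\inf_{(f_t)}\ \sup_{\mathbf r_1,\dots,\mathbf r_T\in\mathcal R}\mathbb E R_T .$$

Let $\rho_k^-(\mathcal R)$ and $\rho_k^+(\mathcal R)$ be the lower and upper limits of $V_T^k(\mathcal R)/T$ as $T\to\infty$. For $k=0$ and $\mathcal R=\{\|\mathbf r\|\le h\}$ we write $\rho^\pm(N,h)$. Each lower bound below uses one finitely supported random market against all deterministic strategies. It therefore holds for randomized strategies too.

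Without restriction (1), the minimax regret is $\frac{N-1}2\ln T+O(1)$ (Ordentlich and Cover 1998). If $\pi$ is the Dirichlet$(\frac12,\dots,\frac12)$ distribution, the UP with prior $\pi$ has wealth $\int S_T\,d\pi$, and Cover and Ordentlich (1996) proved that

$$\max_{\mathbf c}S_T(\mathbf c)\le2(T+1)^{(N-1)/2}\int S_T\,d\pi .\tag{2}$$

The closest positive result for price-only rules assumes known volatility. In the Black–Scholes market, Garivaltis (2019) replicates the best rebalancing rule in hindsight with a position that depends on price and time. Corollary 1 below gives the cost, in discrete time, of not knowing the volatility.

Functions of current prices are also the portfolio maps of stochastic portfolio theory (Fernholz 2002). In that language, WAAS is a diversity-weighted portfolio with exponent $1/\sqrt t$. Pal and Wong (2016) use cycles of prices to characterize the time-independent maps that beat the market under sufficient diversity and volatility. Wong (2015) takes portfolio maps as the benchmark of a universal portfolio. Here the maps are the competitors, and they may depend on the date.

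In online learning, Gravin et al. (2017) prove lower bounds for families of multiplicative weights algorithms. Foster et al. (2018) construct algorithms from sufficient statistics. Schneider and Vodrahalli (2024) study learners who recall only recent rewards, whereas a strategy of the form (1) also knows the totals. We know of no earlier lower bound for the whole class (1) against BCRP.

## 3 The Excess Growth Rate and Its Radius

The *excess growth rate* is $\gamma(\mathbf b,\mathbf r)=g(\mathbf b,\mathbf r)-\mathbf b\cdot\mathbf r$. The gain of a CRP is $\mathbf c\cdot\mathbf L_T+\sum_t\gamma(\mathbf c,\mathbf r_t)$, and current prices determine only the first term. If $\|\mathbf r\|\le h$, then

$$0\le\gamma(\mathbf b,\mathbf r)\le\kappa(h):=\max_{0\le p\le1}\{\ln(1-p+pe^h)-ph\}=\ln\frac{e^h-1}{h}+\frac h{e^h-1}-1 .\tag{3}$$

To see this, take $\mathbf r\in[0,h]^N$, put $ph=\mathbf b\cdot\mathbf r$ and use the convexity of the exponential. The number $e^{\kappa(h)}$ is the ratio of Specht (1960). We have $\kappa(h)\le h$, and $\kappa(h)\sim h^2/8$ as $h\to0$.

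Let $v_{\mathbf r}(\mathbf b)=\frac12\big(\sum_ib^i(r^i)^2-(\mathbf b\cdot\mathbf r)^2\big)$, which is concave in $\mathbf b$. The third derivative of $s\mapsto g(\mathbf b,s\mathbf r)$ is a third central moment, of absolute value at most $\|\mathbf r\|^3/4$. Hence

$$|\gamma(\mathbf b,\mathbf r)-v_{\mathbf r}(\mathbf b)|\le\|\mathbf r\|^3/24 .\tag{4}$$

Write $\operatorname{osc}\phi=\max_{\mathbf B}\phi-\min_{\mathbf B}\phi$. For nonempty compact $\mathcal R$, define the Chebyshev radius

$$\operatorname{rad}(\mathcal R)=\inf_\psi\max_{\mathbf z\in\mathcal R}\operatorname{osc}(v_{\mathbf z}-\psi),$$

where $\psi$ ranges over continuous concave functions on $\mathbf B$. The next lemma adapts the potential construction of Rockafellar (1966).

**Lemma 1** *The infimum is attained, and*

$$\operatorname{rad}(\mathcal R)=\sup\frac1J\sum_{j=1}^J\big(v_{\mathbf z_j}(\mathbf c_{j+1})-v_{\mathbf z_j}(\mathbf c_j)\big),\tag{5}$$

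*where the supremum is over $J\ge1$, $\mathbf z_j\in\mathcal R$ and $\mathbf c_j\in\mathbf B$ with $\mathbf c_{J+1}=\mathbf c_1$.*

*Proof* Call the supremum $\lambda$. Subtracting one function $\psi$ from every $v_{\mathbf z_j}$ leaves the sum unchanged, so $\lambda\le\operatorname{rad}(\mathcal R)$. Conversely, let

$$\psi(\mathbf b)=\inf\sum_{j=1}^J\big(\lambda+v_{\mathbf z_j}(\mathbf c_j)-v_{\mathbf z_j}(\mathbf c_{j+1})\big),$$

over all chains with $J\ge1$, $\mathbf c_1=\mathbf b$ and an arbitrary endpoint. Closing a chain adds one bounded term and makes the sum nonnegative, so $\psi$ is finite. It is an infimum of functions $v_{\mathbf z}+\text{constant}$, so it is concave and Lipschitz. Prepending a step to a chain gives $\psi(\mathbf b)\le\lambda+v_{\mathbf z}(\mathbf b)-v_{\mathbf z}(\mathbf c)+\psi(\mathbf c)$ for all $\mathbf b,\mathbf c,\mathbf z$. Thus $\operatorname{osc}(v_{\mathbf z}-\psi)\le\lambda$. □

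## 4 Price-Only Strategy WAAE and Its Optimality for Small Moves

Fix a continuous concave $\psi$, which serves as a guess of the daily excess growth rate, and let $H(\mathbf b)=-\sum_ib^i\ln b^i$. The strategy *WAAE* chooses

$$\mathbf b_t=\arg\max_{\mathbf b\in\mathbf B}F_t(\mathbf b),\qquad F_t(\mathbf b)=\mathbf b\cdot\mathbf L_{t-1}+t\psi(\mathbf b)+\sqrt t\,H(\mathbf b).$$

It is deterministic and price-only, and it does not use the horizon. For $\psi=0$ it is WAAS. Its analysis is the usual one for a regularized leader.

**Theorem 1** *If $\|\mathbf r_t\|\le h$ for all $t$, then for every $T$ the strategy WAAE satisfies*

$$R_T\le\sum_{t=1}^T\operatorname{osc}\big(\gamma(\cdot,\mathbf r_t)-\psi\big)+\Big(\ln N+\frac{h^2}4\Big)\sqrt T .$$

*In particular, WAAS has $R_T\le\kappa(h)T+(\ln N+h^2/4)\sqrt T$.*

*Proof* Let $\Phi_t=\max_{\mathbf b}\{F_t(\mathbf b)+\mathbf b\cdot\mathbf r_t\}$ and $\Phi_0=0$. The entropy is 1-strongly concave in the $\ell_1$ norm, so $F_t(\mathbf b)\le F_t(\mathbf b_t)-\frac{\sqrt t}2\|\mathbf b-\mathbf b_t\|_1^2$. Also $(\mathbf b-\mathbf b_t)\cdot\mathbf r_t\le\frac h2\|\mathbf b-\mathbf b_t\|_1$. Therefore

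$$\Phi_t\le F_t(\mathbf b_t)+\mathbf b_t\cdot\mathbf r_t+\frac{h^2}{8\sqrt t}\le\Phi_{t-1}+\mathbf b_t\cdot\mathbf r_t+\psi(\mathbf b_t)+(\sqrt t-\sqrt{t-1})\ln N+\frac{h^2}{8\sqrt t}.$$

Summing and using $\Phi_T\ge\mathbf c\cdot\mathbf L_T+T\psi(\mathbf c)$, we get

$$\sum_{t=1}^T\big((\mathbf c-\mathbf b_t)\cdot\mathbf r_t+\psi(\mathbf c)-\psi(\mathbf b_t)\big)\le(\ln N+h^2/4)\sqrt T .$$

The difference $g(\mathbf c,\mathbf r_t)-g(\mathbf b_t,\mathbf r_t)$ exceeds the $t$th summand by at most $\operatorname{osc}(\gamma(\cdot,\mathbf r_t)-\psi)$. The statement about WAAS follows from (3). □

For the lower bound, we run several markets with different volatilities and let them exchange their final prices. Each connecting route is crossed once in each direction, at a random date and with a weak drift. The next lemma shows that a short look-back reveals little about the direction of a crossing.

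Let $0<\delta\le\frac12$ and let $\ell$ be a positive integer. Let $X^+$ and $X^-$ be random walks with steps $\pm1$ of mean $\delta$ and $-\delta$, started at $0$ and $\ell$ respectively. Let $\nu^+$ and $\nu^-$ be their hitting times of $\ell$ and $0$.

**Lemma 2** *For $\varphi:\mathbb Z^{k+1}\to[-1,1]$, put $A^\pm=\mathbb E\sum_{0\le s<\nu^\pm}\varphi(X^\pm_s,\dots,X^\pm_{s+k})$. Then*

$$|A^+-A^-|\le3(\ell+1)\sqrt k+C_\delta ,$$

*where $C_\delta$ depends only on $\delta$.*

*Proof* By the Markov property, $A^\pm=\sum_y\Gamma^\pm(y)\varphi^\pm(y)$. Here $\Gamma^\pm(y)$ is the mean number of visits to $y$ before $\nu^\pm$, and $\varphi^\pm(y)$ is the mean of $\varphi$ along $k$ steps from $y$.

The unstopped walk never returns to its starting point with probability $\delta$, so $\Gamma^\pm\le1/\delta$. Wald's identity gives $\sum_y\Gamma^\pm(y)=\ell/\delta$. The site $i$ steps behind the start is reached with probability at most $((1-\delta)/(1+\delta))^i$. These three facts bound $\sum_y|\Gamma^\pm(y)-\delta^{-1}1_{\{0\le y\le\ell\}}|$ in terms of $\delta$ alone.

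The relative entropy between the two step distributions is $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$. Pinsker's inequality gives $|\varphi^+(y)-\varphi^-(y)|\le3\delta\sqrt k$, and the claim follows. □

**Theorem 2** *Fix $N$ and a compact set $\mathcal R=-\mathcal R$ in $\mathbb R^N/\mathbb R\mathbf 1$ that is the closure of its nonempty interior.*

(a) *If $(k+1)h^2\to0$, then $\rho_k^\pm(h\mathcal R)/h^2\to\operatorname{rad}(\mathcal R)$. The limit is attained by WAAE.*

(b) *If $h\to0$ and $kh^2\to\infty$, then $\rho_k^+(h\mathcal R)\le o(h^2)$.*

*Proof* For (b), restart EG every $k$ days. By concavity, its regret is at most that of exponential weights on the linear gains $\mathbf x_t/(\mathbf b_t\cdot\mathbf x_t)$, whose range is $O(h)$. With a tuned learning rate this is $O(h\sqrt k)$ per block (Cesa-Bianchi and Lugosi 2006, Theorem 2.2), or $o(h^2)$ per day.

For the upper bound in (a), run WAAE with $h^2$ times the minimizer in Lemma 1. By Theorem 1 and (4), its long-run regret per day is at most $h^2\operatorname{rad}(\mathcal R)+O(h^3)$.

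For the lower bound, fix a cycle as in (5), with every $\mathbf z_j$ interior to $\mathcal R$, and let $\lambda$ be its mean value. Indices $j$ are taken modulo $J$. Put $\varepsilon=((k+1)h^2)^{1/6}$. By Lemma 1 and continuity, it suffices to prove that for small $\varepsilon$

$$\rho_k^-(h\mathcal R)\ge(\lambda-C\varepsilon)h^2 .\tag{6}$$

Constants $C$ depend only on $\mathcal R$ and the cycle. Terms $O(\cdot)$ and $o(\cdot)$ below refer to $T\to\infty$ with $h$ and $k$ fixed, and they are uniform over strategies.

*Step 1: the markets.* Let $\mathbf m_j=-\nabla v_{\mathbf z_j}(\mathbf c_j)$, taken modulo $\mathbf 1$. By concavity,

$$\mathbf c_j\text{ maximizes }\mathbf b\cdot\mathbf m_j+v_{\mathbf z_j}(\mathbf b)\text{ over }\mathbf B.\tag{7}$$

Choose $C_0$ so that $\mathbf z_1+\eta\mathbf m_j\in\mathcal R$ for all $j$ and $0\le\eta\le1/C_0$. Set

$$n=2\lfloor(1-3\varepsilon)T/2\rfloor,\quad W=\lceil\varepsilon T\rceil,\quad\ell=2\lceil C_0hT\rceil,\quad\delta=h/\varepsilon^2,\quad\mathbf P_j=nh^2\mathbf m_j .$$

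Note that $\delta\sqrt{k+1}=\varepsilon$ and $h\le\varepsilon$.

*Route $j$* joins $\mathbf 0$ to $\mathbf P_j$ by two segments, each with displacement $\ell\mathbf d$. The first has $\mathbf d=h\mathbf z_1+\mathbf P_j/\ell$ and the second has $\mathbf d=-h\mathbf z_1$. In both cases $\pm\mathbf d\in h\mathcal R$. A segment starting at $\mathbf y$ is crossed forwards or backwards by letting the price vector follow $\mathbf y+X_s^\pm\mathbf d$ until time $\nu^\pm$.

A *balanced sequence* of even length consists of independent fair signs until one sign has filled half of the places. All remaining signs are then forced to be the opposite one. The number of forced signs is the absolute value of the stopped sum. For lengths at most $T$, its mean is at most $\sqrt T$ by optional stopping.

Market $j$ has four phases, which use independent random signs.

1. For $n$ days, $\mathbf r_t=h^2\mathbf m_j+h\xi_t\mathbf z_j$ with balanced signs $\xi_t$. This ends at $\mathbf P_j$.
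2. For $2\tau$ days, with $\tau$ uniform on $\{1,\dots,W\}$, $\mathbf r_t=h\xi_t\mathbf z_1$ with balanced signs. This returns to $\mathbf P_j$.
3. Route $j$ is crossed backwards, and then route $j+1$ forwards. This ends at $\mathbf P_{j+1}$.
4. On any remaining days, $\mathbf r_t=h\xi_t\mathbf z_1$ with independent fair signs.

All moves lie in $h\mathcal R$ when $\varepsilon$ is small. The duration $\Delta$ of Phase 3 has mean $4\ell/\delta=8C_0\varepsilon^2T+O(1)$ and variance $O(T)$, and at least $\varepsilon T-2$ days are available for it. For small $\varepsilon$, its expected overshoot beyond day $T$ is therefore $o(T)$. We may thus extend $(f_t)$ arbitrarily and compute as if Phase 3 were always completed.

*Step 2: the gains.* In market $j$ we compare with the CRP $\mathbf c_{j+1}$. The final price vector has mean $\mathbf P_{j+1}$ and $\gamma\ge0$. By (4), the expected gain of this CRP is at least

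$$nh^2\big(\mathbf c_{j+1}\cdot\mathbf m_{j+1}+v_{\mathbf z_j}(\mathbf c_{j+1})\big)-Ch^3T .\tag{8}$$

On a day of Phase 1, the investor gains at most

$$h^2\big(\mathbf b_t\cdot\mathbf m_j+v_{\mathbf z_j}(\mathbf b_t)\big)+h\xi_t\,\mathbf b_t\cdot\mathbf z_j+Ch^3 .$$

In Phases 1, 2 and 4, the terms linear in $\xi_t$ have mean zero except on forced days. After Phase 1 there are on average at most $3\varepsilon T+o(T)$ days, each with $\gamma\le Ch^2$. By (7), the investor's expected gain is at most

$$nh^2\big(\mathbf c_j\cdot\mathbf m_j+v_{\mathbf z_j}(\mathbf c_j)\big)+\Lambda_j+C\varepsilon h^2T+o(T),\tag{9}$$

where $\Lambda_j$ is the expected sum of $\mathbf b_t\cdot\mathbf r_t$ over Phase 3.

*Step 3: cancellation along the routes.* In $\Lambda_j$, replace each $\mathbf r_t$ by its conditional mean. This is $\delta\mathbf d$ on a forward crossing and $-\delta\mathbf d$ on a backward one. Discard the first $k$ days of each crossing, at a cost of $O(1)$. On the other days, the arguments of $f_t$ are determined by the current crossing, which is independent of $\tau$.

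The rule used $s$ days after the start of Phase 3 is $f_{n+2\tau+s}$. Its average over $\tau$ differs pointwise, in $\ell_1$ norm, by at most $s/W$ from $\bar f_{s\bmod2}$, where

$$\bar f_\iota=\frac1W\sum_{\tau=1}^Wf_{n+2\tau+\iota},\qquad\iota\in\{0,1\}.$$

Passing to $\bar f_0$ and $\bar f_1$ therefore changes $\Lambda_j$ by at most $C\delta h\,\mathbb E\Delta^2/W\le C\varepsilon h^2T+o(T)$.

Since $\ell$ is even, every crossing lasts an even number of days. Hence $s$ has the parity of the current position $X^\pm$, in both directions. On a given segment, $\bar f_{s\bmod 2}\cdot\mathbf d$ is thus the same function of the last $k+1$ positions in both directions, and it is bounded by $Ch$.

Each segment of route $j$ is crossed backwards in market $j$ and forwards in market $j-1$. The corresponding sums differ from those of Lemma 2 by at most $k$ terms each. So the two crossings together contribute at most $C\delta h\ell\sqrt k+O(1)$. Since $\delta\sqrt k\le\varepsilon$, we obtain

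$$\sum_{j=1}^J\Lambda_j\le C\varepsilon h^2T+o(T).\tag{10}$$

Finally, choose $j$ uniformly at random and subtract (9) from (8). The terms $\mathbf c_j\cdot\mathbf m_j$ cancel around the cycle. By (10), the expected regret is at least $nh^2\lambda-C\varepsilon h^2T-o(T)$. This proves (6). □

**Corollary 1** *Let $N$ be fixed and $(k+1)h^2\to0$.*

(a) *If $N=2$ and $\mathcal R=\{\sigma_-\le\|\mathbf z\|\le\sigma_+\}$ with fixed $0\le\sigma_-<\sigma_+$, then $\rho_k^\pm(h\mathcal R)\sim(\sigma_+^2-\sigma_-^2)h^2/16$.*

(b) *If $N\ge3$ and $\mathcal R=\{\|\mathbf z\|\le1\}$, then $\rho_k^\pm(h\mathcal R)\sim h^2/8$.*

*Proof* In (a), $v_{\mathbf z}(\mathbf b)=\frac12\|\mathbf z\|^2b^1b^2$. The choice $\psi=\frac14(\sigma_+^2+\sigma_-^2)b^1b^2$ bounds the radius by $(\sigma_+^2-\sigma_-^2)/16$. The cycle with $\mathbf c_1=\mathbf e^1$, $\mathbf c_2=\mathbf u$, $\|\mathbf z_1\|=\sigma_+$ and $\|\mathbf z_2\|=\sigma_-$ attains this value.

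In (b), $\psi=0$ bounds the radius by $1/8$. The cycle with $\mathbf c_1=(\mathbf e^2+\mathbf e^3)/2$, $\mathbf c_2=(\mathbf e^1+\mathbf e^3)/2$, $\mathbf z_1=\mathbf e^1$ and $\mathbf z_2=\mathbf e^2$ attains it. □

For two stocks and $\|\mathbf r_t\|\le h$, the optimum is thus asymptotic to $h^2/16$, and WAAE attains it with $\psi=h^2b^1b^2/4$. WAAS loses twice as much. Indeed, let $\mathbf r_t=h\mathbf e^1$ for $\lceil T^{3/4}\rceil$ days, and then alternate $\pm h\mathbf e^1$. During the alternation WAAS puts weight at most $e^{-hT^{1/4}}$ on stock 2, so its total gain is $o(T)$. The uniform CRP gains $\ln\cosh(h/2)\sim h^2/8$ per day.

## 5 Lower Bounds for Moves of Arbitrary Size

When $h$ is not small, the exchange of prices takes too long. We instead hide which stocks are volatile, by randomizing their initial prices.

**Lemma 3** *Let $\mathbf r$ be a finitely supported random vector in $h\mathbb Q^N$, with $\mathbb E\mathbf r=\mathbf 0$ and $\|\mathbf r\|\le h$. For every $\mathbf c\in\mathbf B$,*

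$$\rho^-(N,h)\ge\mathbb E\big[g(\mathbf c,\mathbf r)-g(\mathbf u,\mathbf r)\big].$$

*Proof* We use the given representatives in $\mathbb R^N$. Choose an integer $q\ge1$ with $\mathbf r\in(h/q)\mathbb Z^N$, and let $M=\lceil T^{3/4}\rceil$. During the first $M$ days, use moves in $(h/q)\{0,1\}^N$ to reach a uniform random point $\mathbf Z$ of $(h/q)\{0,\dots,M-1\}^N$. Then draw one uniform permutation $\omega$ of the stocks, and use the moves $\omega\mathbf r'_t$, where the $\mathbf r'_t$ are independent copies of $\mathbf r$.

Given $\omega$, we have $\mathbf L_t=\mathbf Z+\mathbf Y_t$ for $t\ge M$, where $\mathbf Y_t$ is independent of $\mathbf Z$ and $\mathbb E\|\mathbf Y_t\|_1=O(\sqrt T)$. A lattice shift $\mathbf y$ changes the law of $\mathbf Z$ by at most $q\|\mathbf y\|_1/(hM)$ in total variation. So the conditional law of $\mathbf L_t$ is within $O(T^{-1/4})$ of the law of $\mathbf Z$, which does not depend on $\omega$.

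The investor's expected gain on day $t+1$ is therefore at most $\mathbb E\bar g(f_t(\mathbf Z))+O(T^{-1/4})$, where $\bar g(\mathbf b)=\mathbb Eg(\mathbf b,\omega\mathbf r)$. The function $\bar g$ is concave and symmetric, so its maximum is $\bar g(\mathbf u)=\mathbb Eg(\mathbf u,\mathbf r)$. The CRP $\omega\mathbf c$ gains $\mathbb Eg(\mathbf c,\mathbf r)$ per day in expectation, and the first $M$ days contribute $o(T)$. □

**Theorem 3** *Let $\beta(N,h)=\min\{\kappa(h),\ln N\}$. There is an absolute constant $c_0>0$ such that, for all $N\ge2$ and $h>0$,*

$$c_0\,\beta(N,h)\le\rho^-(N,h)\le\rho^+(N,h)\le\beta(N,h).$$

*Moreover, $\rho^\pm(N,h)/\beta(N,h)\to1$ along every sequence with $N\to\infty$, or with $h\to\infty$, or with $h\to0$ and $N\ge3$. For $N=2$ and $h\to0$, the limit is $1/2$.*

*Proof* WAAS gives the upper bound $\kappa(h)$. The uniform CRP gives $\ln N$, because $\mathbf u\cdot\mathbf x\ge\mathbf c\cdot\mathbf x/N$. For the limits, passing to subsequences leaves four cases.

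*Case 1: $h\to0$.* Duplicating a stock shows that $\rho^-(N,h)\ge\rho^-(3,h)$ for $N\ge3$. Both claims follow from Corollary 1.

*Case 2: $N\to\infty$ and $h\to h_0\in(0,\infty)$.* Fix a rational $p\in(0,1)$. Put $r^i=h(\xi_i-p)$ for $i\le\sqrt N$, with independent Bernoulli$(p)$ variables $\xi_i$, and put $r^i=0$ otherwise. Let $\mathbf c$ be uniform on the first group. By the law of large numbers and bounded convergence,

$$\mathbb Eg(\mathbf c,\mathbf r)\to\ln(1-p+pe^{h_0})-ph_0,\qquad\mathbb Eg(\mathbf u,\mathbf r)\to0 .$$

Apply Lemma 3 and take the supremum over $p$ to obtain $\kappa(h_0)$.

*Case 3: $N$ is fixed and $h\to\infty$.* Put $\mathbf r=h(p-\xi)\mathbf e^1$, with $\xi$ Bernoulli$(p)$ and $p\in(0,1)$ rational. Let $\mathbf c=(1-p)\mathbf e^1+p\mathbf e^2$. The bound of Lemma 3 tends to

$$(1-p)\ln\big((1-p)N\big)+p\ln\frac{pN}{N-1},$$

which tends to $\ln N$ as $p\to0$.

*Case 4: $N\to\infty$ and $h\to\infty$.* Fix $n\le N$. Put $\mathbf c=\frac1n\sum_{i\le n}\mathbf e^i$ and $\mathbf r=h(\mathbf e^I-\mathbf c)$, with $I$ uniform on $\{1,\dots,n\}$. Lemma 3 gives

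$$\rho^-(N,h)\ge-\ln\Big(\frac nN+\frac{N-n}{NA_n}\Big),\qquad A_n=\frac{e^{h(1-1/n)}+(n-1)e^{-h/n}}n .\tag{11}$$

This is at least $(1-1/n)\min\{h,\ln N\}-\ln(2n)$. Since $\kappa(h)\le h$ and $n$ is arbitrary, the ratio tends to 1.

It follows that $\rho^-/\beta\ge1/4$ outside a compact subset of $\{2,3,\dots\}\times(0,\infty)$. On that subset $\beta$ is bounded. There $\rho^-$ is also bounded away from zero, because it is nondecreasing in $h$ and positive for all small $h$. This gives $c_0$. □

## 6 A Strategy That Also Reads the Investor's Cumulative Gain

We now allow the portfolio to depend on $G_t$, and show that the lower bounds disappear. The investor perturbs her holdings so that tomorrow's prices and wealth encode the past. She must do this without knowing tomorrow's prices. The tool is a null set of the kind discovered by Nikodym (1927) and Davies (1952).

We use two published results. First, for every measurable $A\subset\mathbb R^2$ there is a Borel set of lines whose union has the same Lebesgue measure as $A$, and which contains lines in a residual set of directions through each point of $A$ (Csörnyei 2001). Second, a Borel subset of a product of Polish spaces whose vertical sections are all nonmeager contains the graph of a Borel function (Kechris 1995, Sect. 18.B).

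**Lemma 4** *There are a Borel null set $K\subset\mathbb R^2$ and a Borel function $\sigma:\mathbb R^2\to[0,1]$ such that, for every $P$, the line through $P$ with slope $\sigma(P)$ lies in $K\cup\{P\}$.*

*Proof* For each open disc $A$ with rational center and radius, let $\mathcal L_A$ be the set of lines given by the first result. The set $(\bigcup\mathcal L_A)\setminus A$ is null. Let $K$ be a Borel null set containing all of these countably many sets.

Consider the pairs $(P,\sigma)\in\mathbb R^2\times[0,1]$ whose line belongs to $\mathcal L_A$ for every $A\ni P$. They form a Borel set with residual sections, so there is a Borel selection $\sigma(P)$. Any other point of the selected line lies outside some $A\ni P$, and hence in $K$. □

**Theorem 4** *For every $N\ge2$ and $\varepsilon>0$, there is a random Borel function $f:\mathbb R^N\to\mathbf B$ with the following property. For each fixed sequence of positive price relatives, the strategy*

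$$\mathbf b_{t+1}=f(G_t^1-G_t,\dots,G_t^N-G_t)$$

*almost surely satisfies $R_T\le\frac{N-1}2\ln(T+1)+\ln2+\varepsilon$ for all $T$.*

*Proof* Measure all values in units of stock $N$. The argument of $f$ is equivalent to the state $(\mathbf s,w)$, where $s^i=e^{G^i-G^N}$ for $i<N$ are the prices and $w=e^{G-G^N}$ is the wealth. A portfolio corresponds to the holdings $\theta^i=b^iw/s^i$, $i<N$. When prices move to $\mathbf s'$, the wealth becomes

$$w'=w+\boldsymbol\theta\cdot(\mathbf s'-\mathbf s).\tag{12}$$

A *message* of length $t\ge1$ is a tuple $\mu=(\tilde{\mathbf s}_0,\dots,\tilde{\mathbf s}_{t-1};\mathbf q,\eta)$. Here the $\tilde{\mathbf s}_i$ are positive rational price vectors, $\mathbf q\in\mathbb Q^{N-1}$, and $\eta>0$ is rational. There are countably many messages. Draw independent standard Gaussian vectors $\boldsymbol\zeta\in\mathbb R^{N-1}$ and $Y_\mu\in\mathbb R^2$, one for each message, and put

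$$P_\mu(\mathbf s,w)=(\eta\,\boldsymbol\zeta\cdot\mathbf s,\ w-\mathbf q\cdot\mathbf s)+Y_\mu .$$

Let $\varepsilon_t=2^{-t}\varepsilon/10$. Below, "first" refers to fixed enumerations of the rational vectors. At the state $(\mathbf s,w)$, the function $f$ acts as follows.

1. If there is a unique longest message with $P_\mu(\mathbf s,w)\in K$, read its length $t$ and its price list. Otherwise take $t=0$ and the empty list.
2. Append the first positive rational $\tilde{\mathbf s}_t$ with $|\ln(\tilde s_t^i/s^i)|<\varepsilon_t$ for all $i$. Let $\tilde{\mathbf b}$ be the portfolio that UP with prior $\pi$ chooses after the prices $\tilde{\mathbf s}_0,\dots,\tilde{\mathbf s}_t$.
3. Take the first rational $(\mathbf q,\eta)$ with $\eta>0$ such that all holdings $\mathbf q+\sigma\eta\boldsymbol\zeta$, $0\le\sigma\le1$, give portfolios with $b^i>e^{-\varepsilon_t}\tilde b^i$ for every $i\le N$. Such a pair exists because these inequalities define a nonempty open set of holdings.
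4. Let $\mu'$ consist of the extended list and this pair. Hold $\boldsymbol\theta=\mathbf q+\sigma\big(P_{\mu'}(\mathbf s,w)\big)\eta\boldsymbol\zeta$.

This defines a Borel function. Now fix a price sequence. Days with $\mathbf s'=\mathbf s$ change neither the state nor the regret, so we delete them. Almost surely, $\boldsymbol\zeta\cdot(\mathbf s'-\mathbf s)\ne0$ on all remaining days. By (12),

$$P_{\mu'}(\mathbf s',w')-P_{\mu'}(\mathbf s,w)=\eta\,\boldsymbol\zeta\cdot(\mathbf s'-\mathbf s)\,\Big(1,\ \sigma\big(P_{\mu'}(\mathbf s,w)\big)\Big).$$

Lemma 4 gives $P_{\mu'}(\mathbf s',w')\in K$. So the message just written passes the next day's test.

We show by induction that, almost surely, it is also the message that is read. Let $\mathcal F_t$ be the completed $\sigma$-field generated by $\boldsymbol\zeta$ and the $Y_\mu$ of length at most $t$. The initial state is deterministic and $K$ is null, so almost surely no message passes the first test.

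Suppose that all readings before day $t$ were correct. The message $\mu_t$ written for day $t$ then has length $t$ and is $\mathcal F_{t-1}$-measurable. On the event $\{\mu_t=\mu\}$, the state after day $t$ is determined by $\mathcal F_{t-1}$ and $Y_\mu$. For any other message of length at least $t$, the shift is independent of these, so that message almost surely fails the test. By countability, $\mu_t$ is almost surely the unique longest message that passes. This completes the induction.

Thus $\tilde{\mathbf b}_1,\tilde{\mathbf b}_2,\dots$ is UP run on one sequence of rounded price relatives $\tilde{\mathbf x}_t$, with $|\ln(\tilde x_t^i/x_t^i)|\le2\varepsilon_{t-1}$. Hence

$$\prod_{t\le T}\mathbf b_t\cdot\mathbf x_t\ge e^{-3\sum\varepsilon_{t-1}}\int\prod_{t\le T}(\mathbf c\cdot\tilde{\mathbf x}_t)\,d\pi(\mathbf c)\ge e^{-5\sum\varepsilon_{t-1}}\int S_T\,d\pi .$$

Since $5\sum_{t\ge1}\varepsilon_{t-1}=\varepsilon$, inequality (2) finishes the proof. □

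This rule needs exact real numbers and is not meant for trading. Theorems 2 and 3 allow the same arithmetic and the same randomization, so the gap between linear and logarithmic regret comes from the single number $G_t$.

## 7 Numerical Analysis

Table 1 evaluates the lower bound (11) with $n=2$, for which $A_2=(1+a)/(2\sqrt a)$, together with the guarantee $\kappa(h)$ of WAAS. The entries are values of these formulas and involve no market data.

**Table 1** Bounds on the optimal long-run regret per day of price-only strategies

| $a=e^{-h}$ | Lower, $N=3$ | Lower, $N=10$ | Lower, $N=100$ | Upper (WAAS) |
|---|---|---|---|---|
| 0.9 | 0.000462 | 0.00111 | 0.00136 | 0.00139 |
| 0.5 | 0.0192 | 0.0468 | 0.0577 | 0.0597 |
| 0.1 | 0.153 | 0.416 | 0.539 | 0.619 |

For 100 stocks and $a=0.5$ or $a=0.9$, no price-only strategy improves the guarantee of WAAS by more than four percent. For three stocks and small $h$, this bound gives only a third of the true value, which the exchange argument of Theorem 2 recovers.

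## 8 Conclusions

The guarantee of WAAS against the best stock cannot be extended to BCRP by any rule based on the date and the stocks' relative cumulative gains. For small moves, WAAS is already asymptotically optimal among these rules when there are at least three stocks, and WAAE halves its regret when there are two. Changing these constants requires a look-back of order at least $h^{-2}$ days. For randomized rules on fixed sequences, the investor's own exact cumulative gain removes the linear loss.

Two questions remain open. We have not found the exact value of $\rho^\pm(N,h)$ at fixed $N$ and $h$. We also do not know whether a deterministic rule that reads the investor's gain can be universal on every sequence.
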